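# An Approximation Algorithm for Multi-stage Stochastic Power Cover with Ratio Independent of the Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-stage stochastic power cover (MSPC) problem. Requests are revealed along an explicitly given scenario tree with $T$ stages, and each request must be served within its own window of stages. In scenario $j$ a disk of radius $r$ costs $c_j r^\alpha$, where $c_j$ is arbitrary but common to all sensors. Earlier methods give ratios that grow linearly in $T$ or logarithmically in the number of users. We give a deterministic polynomial-time algorithm whose ratio depends on neither. The ratio is $O(\log 2\alpha)$ on the plane, $O(d\log 2\alpha)$ in dimension $d$, and $O(\alpha 3^\alpha)$ in every metric space, so it is constant for every fixed $\alpha$. The main tool is an online rounding whose expected power in each single stage is proportional to the fractional power of that stage. We also show that if the coefficient may depend on both the scenario and the sensor, then the linear relaxation has integrality gap $\Omega(T)$, even on a line.

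**Keywords:** Power cover · Multi-stage stochastic optimization · Approximation algorithm · Online rounding

## 1 Introduction

In the minimum power cover (MPC) problem, $n$ users must be covered by disks centered at $m$ given sensors. A sensor $s$ with radius $r(s)$ consumes power

$$p(s)=c\cdot r(s)^\alpha, \tag{$*$}$$

where $c>0$ and $\alpha\ge1$, and the total power is to be minimized. The problem is NP-hard on the plane for $\alpha>1$ [2]. For fixed $\alpha$ it has a constant approximation in every metric space [3] and an approximation scheme on the plane [4]. The quasi-uniform sampling of Varadarajan [5] and Chan et al. [6] gives a planar ratio independent of $\alpha$. Variants with partial coverage [7] and with penalties [8] have also been studied.

In stochastic covering, the demand is revealed gradually, and resources may be bought early or late at different prices [9, 10]. Cao [1] introduced the two-stage stochastic power cover problem, in which the coefficient in $(*)$ depends on the scenario. That paper presents an $O(\alpha)$-approximation on the plane and asks for algorithms for the multi-stage problem.

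Two general methods apply to $T$ stages. Swamy and Shmoys [11] assign each request to a stage that supplies a $1/T$ share of its fractional coverage. Together with [6], this gives ratio $O(T)$ on the plane. Byrka and Srinivasan [12] remove the factor $T$ for set cover, but their ratio is logarithmic in the number of elements or linear in their frequency. To our knowledge, no ratio independent of both $T$ and the size of the instance was known for power cover, even for $\alpha=2$ on the plane.

We obtain such a ratio when the scenario tree is given explicitly and, as in [1], all sensors share the coefficient of a scenario. The ratio is $O(\log 2\alpha)$ on the plane and $O(\alpha3^\alpha)$ in general metric spaces (Theorem 2). It is measured against the natural linear relaxation, whose gap in general metric spaces approaches $3^\alpha$ already for one stage. The result allows arbitrary time windows and submodular penalties. When all windows begin at the first stage, it also extends to the model in which enlarging a disk costs only the added power.

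The roundings in [12] bound the probability of buying each set in each stage by a multiple of its fractional value. For disks, we show that every rounding of this kind loses a factor $\Omega(T)$ (Theorem 3). Our rounding therefore moves expenditure between sensors, while never moving it between stages. Online roundings are known for geometric hitting set [13] and for laminar set cover [14]. Those results bound the total cost at fixed prices, which does not suffice when prices change between stages.

We borrow two ideas. Enlarging a disk so that it absorbs the smaller disks it meets is classical [3, 7], and thinning a fractional cover in repeated rounds follows [5, 6]. The new ingredient is a rule for making additional random purchases. It keeps the expected weight of unabsorbed small disks near any disk proportional to the weight of that disk, at all scales simultaneously and at a cost independent of the number of scales.

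Section 2 defines the problem. Section 3 gives the algorithm and its analysis, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Multi-stage Stochastic Power Cover Problem

The users $U$ and the sensors $S$ lie in a metric space with distance $\operatorname{dist}$. A *disk* is a closed ball centered at a sensor. We write $r(D)$ for the radius of $D$ and $w(D)=r(D)^\alpha$ for its *weight*. The concentric disk of radius $\gamma r(D)$ is denoted by $\gamma D$. A user located at a sensor is covered for free, so we assume that there is no such user.

The input contains a rooted scenario tree with $k$ nodes and $T$ levels, called *stages*. Node $j$ is reached with probability $p_j$. It has a coefficient $c_j>0$ and a set $R_j$ of *requests*. A request in $R_j$ is a pair $(u,i)$, where $u\in U$ and $i$ is $j$ or an ancestor of $j$. Its *window* is the tree path $[i,j]$.

A solution buys a set $\mathcal F_j$ of disks at each node $j$. It is feasible if, for every $j$ and every $(u,i)\in R_j$, some disk bought at a node of $[i,j]$ contains $u$. Its cost is $\sum_j p_jc_j\sum_{D\in\mathcal F_j}w(D)$, and $OPT$ is the minimum cost. The integer program of [1] is the case $T=2$. There, a user of the first-stage set has a window starting at the root, and any other user has a window consisting of the second stage alone.

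Shrinking disks shows that some optimal solution uses only the set $\mathcal D$ of disks with a user on their boundary. Let $M=|\mathcal D|\le mn$. For $x\in\mathbb R_{\ge0}^{\mathcal D}$, write $w(x)=\sum_D w(D)x(D)$. The linear relaxation is

$$
\begin{aligned}
\min\quad&\sum_j p_jc_j\,w(x_j)&&\text{(LP)}\\
\text{s.t.}\quad&\sum_{j'\in[i,j]}\ \sum_{D\in\mathcal D:\,u\in D}x_{j'}(D)\ge1,&&\forall j,\ \forall (u,i)\in R_j,\\
&x_j(D)\ge0,&&\forall j,\ \forall D\in\mathcal D.
\end{aligned}
$$

It has polynomial size, and its value satisfies $OPT_{LP}\le OPT$. Running times below count operations on real numbers.

When all windows start at the root, there is a second natural payment rule. In the *augmentation model*, each sensor keeps its radius from stage to stage, and raising it from $r$ to $r'$ at node $j$ costs $c_j(r'^\alpha-r^\alpha)$. Let $OPT^+$ be the optimum in this model. Standard randomized doubling relates the two models.

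**Lemma 1.** *Suppose that all windows start at the root. Every feasible solution yields a solution of no larger cost in the augmentation model, and $OPT\le e\cdot OPT^+$.*

*Proof.* For the first claim, give each sensor the largest radius bought for it so far.

For the second, choose $\theta$ uniformly in $[0,1)$. Suppose that an optimal augmentation solution raises the weight of a sensor's disk from $a$ to $b$ at node $j$. At that node and sensor, buy a disk of weight $e^{z+\theta+1}$ for the largest integer $z$ with $a<e^{z+\theta}\le b$, if there is one. At every node, the largest disk bought so far at a sensor then contains its current disk. The points $e^{z+\theta}$ have intensity $dy/y$, so the expected weight bought is at most $\int_a^b ey\,dy/y=e(b-a)$. ∎

The geometry enters through the following notion. A *$(\delta,N)$-subdivision* assigns to each $D\in\mathcal D$ at most $N$ closed balls, called its *pieces*. They have radius $\delta r(D)$, their centers lie in $D$, and together they contain all users in $D$. Pieces of different disks are regarded as distinct. For a piece $B$, we write $D(B)$ for its disk, $z(B)$ for its center and $r(B)$ for its radius. We also set $w(B)=w(D(B))$ and $x(B)=x(D(B))$.

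**Lemma 2.** *Every instance has a $(1,1)$-subdivision. In $\mathbb R^d$, or in a metric space of doubling dimension $d$, a $(\frac1{2\alpha},(8\alpha)^d)$-subdivision can be found in polynomial time.*

*Proof.* For the first claim, let each disk be its own piece. For the second, let $\delta=1/(2\alpha)$. Take as centers a maximal set of users in $D$ whose pairwise distances exceed $\delta r(D)$. In $\mathbb R^d$, comparing volumes bounds their number by $(1+2/\delta)^d\le(8\alpha)^d$. In doubling dimension $d$, the disk is covered by at most $(4/\delta)^d=(8\alpha)^d$ balls of radius $\delta r(D)/2$, and each contains at most one center. ∎

## 3 Algorithm for the MSPC Problem

Fix a $(\delta,N)$-subdivision, and put

$$\gamma=1+2\delta,\qquad \Gamma=1+20\delta,\qquad F=7N\Gamma^\alpha,\qquad \beta=2\ln(128N^2\Gamma^\alpha).$$

We first round along one path of the scenario tree, without looking ahead. A *stream* is a sequence $x_1,x_2,\ldots\in\mathbb R_{\ge0}^{\mathcal D}$, where $x_t$ is revealed in stage $t$. Let $u$ be a user and $I$ an interval of stages. The stream *covers* $(u,I)$ if

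$$\sum_{t\in I}\ \sum_{D\in\mathcal D:\,u\in D}x_t(D)\ge1.$$

An algorithm *serves* $(u,I)$ if it buys a disk containing $u$ in some stage of $I$.

The rounding has four steps, and the first three form one *round*.

- **Step 1.** Sample disks according to $\beta x_t$, and buy them enlarged by the factor $\gamma$.
- **Step 2.** Record a load on every piece. Wherever too much load has accumulated, buy a disk over that region with a suitable probability. We call this a *flush*.
- **Step 3.** Output a residual stream that covers what remains unserved and has at most half the expected weight in each stage.
- **Step 4.** Chain $\lceil\log_2M\rceil$ rounds, and round the last residual stream by a threshold rule.

Step 2 is needed for the following reason. A little new mass on a large disk can complete the coverage of many users whose other mass arrived long ago on small disks. Serving them can cost far more than the fractional solution spends in the current stage. Flushes pay for this risk earlier, when the small disks arrive.

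We begin with Step 2. The *level* $\lambda(B)$ of a piece is the integer with $2^{\lambda(B)-1}<r(B)\le2^{\lambda(B)}$. For pieces $A$ and $B$, define $\psi_A(B)=0$ if $\lambda(B)>\lambda(A)$, and otherwise

$$\psi_A(B)=\min\Big\{1,\ \max\Big\{0,\ 3-\frac{\operatorname{dist}(z(A),z(B))}{2^{\lambda(A)}}\Big\}\Big\}.$$

In particular,

$$r(B)\le r(A)\ \text{ and }\ A\cap B\ne\emptyset\quad\Longrightarrow\quad\psi_A(B)=1. \tag{1}$$

Each piece $B$ carries a *load* $\ell(B)\ge0$, initially zero. Put $\Lambda(A)=\sum_B\psi_A(B)\ell(B)$. The loads are *balanced* if $\Lambda(A)\le Fw(A)$ for every piece $A$. The following deterministic procedure adds load and then restores balance.

> **Algorithm 1:** Insert$(B_0,a)$
>
> **Input:** Balanced loads, a piece $B_0$, and an amount $a\ge0$.
> **Output:** Updated loads and a list of flushes.
>
> 1. Set $\ell(B_0):=\ell(B_0)+a$.
> 2. For each level $i$ that occurs, in increasing order, let $V_i$ be the set of pieces $A$ of level $i$ that currently have $\Lambda(A)>Fw(A)$. If $V_i\neq\emptyset$:
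>    - Choose $A_i\in V_i$ maximizing $\Lambda(A)/w(A)$, and set $q_i:=1-Fw(A_i)/\Lambda(A_i)$.
>    - Set $Z_i:=\{B:\lambda(B)\le i,\ \operatorname{dist}(z(B),z(B_0))<6\cdot2^i\}$.
>    - Multiply $\ell(B)$ by $1-q_i$ for every $B\in Z_i$.
>    - Output the flush $(A_i,q_i,Z_i)$.

**Lemma 3.** *After Algorithm 1 the loads are balanced. Every piece in $Z_i$ is contained in $\Gamma D(A_i)$, and*

$$\sum_i q_i\,w(A_i)\le 7a/F.$$

*Proof.* The loads were balanced before the call, and only the load of $B_0$ has increased. Hence every $A\in V_i$ has $\psi_A(B_0)>0$, which gives $\lambda(B_0)\le i$ and $\operatorname{dist}(z(A),z(B_0))<3\cdot2^i$. By the triangle inequality, $Z_i$ contains every $B$ with $\psi_A(B)>0$.

Iteration $i$ therefore multiplies $\Lambda(A)$ by $1-q_i$ for all $A\in V_i$. By the choice of $A_i$, this removes all violations at level $i$. Later iterations only decrease loads, so the final loads are balanced.

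Every point of a piece in $Z_i$ lies within distance $(1+6+3)2^i<20r(A_i)$ of $z(A_i)$. Since $z(A_i)\in D(A_i)$ and $r(A_i)=\delta r(D(A_i))$, that point lies in $\Gamma D(A_i)$.

It remains to bound the sum. From now on, indices range over the levels at which a flush is output. Let

$$\eta_i=\Lambda(A_i)-Fw(A_i)=q_i\Lambda(A_i),$$

evaluated just before iteration $i$. Then $q_iw(A_i)\le\eta_i/F$, so it suffices to prove $\sum_i\eta_i\le7a$. In increasing order of $i$, define

$$\theta_i=\min\Big\{\eta_i,\ a-\sum_{h<i}\theta_h\Big\}.$$

Then $0\le\theta_i\le\eta_i$ and $\sum_i\theta_i\le a$.

Fix $i$, and let $\psi=\psi_{A_i}(B_0)\in(0,1]$. An earlier iteration $h<i$ removes total load at least $q_h\Lambda(A_h)=\eta_h\geq\theta_h$. It removes this load from pieces $B$ of level at most $h$ whose centers are within $6\cdot2^h$ of $z(B_0)$. On pieces of level at most $i$, the function $\psi_{A_i}$ is $2^{-i}$-Lipschitz in the center. Each such $B$ therefore satisfies

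$$\psi_{A_i}(B)\ge\max\{0,\ \psi-6\cdot2^{h-i}\}.$$

So iteration $h$ decreases $\Lambda(A_i)$ by at least $\theta_h(\psi-6\cdot2^{h-i})$. The insertion increased $\Lambda(A_i)$ by $\psi a$, from a value of at most $Fw(A_i)$. It follows that

$$
\eta_i\le\psi a-\sum_{h<i}\theta_h(\psi-6\cdot2^{h-i})
\le\Big(a-\sum_{h<i}\theta_h\Big)+6\sum_{h<i}\theta_h2^{h-i}.
$$

Whichever term attains the minimum that defines $\theta_i$, we obtain $\eta_i\le\theta_i+6\sum_{h<i}\theta_h2^{h-i}$. Summing over $i$ gives $\sum_i\eta_i\le7\sum_i\theta_i\le7a$. ∎

We now describe a whole round. Order $\mathcal D$ by radius, breaking ties arbitrarily, and denote this total order by $\preceq$. A disk $E\in\mathcal D$ *dominates* a piece $B$ if $D(B)\preceq E$ and some user lies in both $E$ and $B$. In that case $B\subseteq\gamma E$, because $B$ has diameter at most $2\delta r(E)$. Define

$$\Delta_t(B)=\sum_{E\text{ dominates }B}x_t(E),\qquad g(h)=8\max\{0,\ h-\tfrac12\}.$$

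The function $g$ is nondecreasing, and $\int_0^1g(h)\,dh=1$. Each piece has two counters, with initial values $X_0(B)=H_0(B)=0$. All coins below are independent.

> **Algorithm 2:** Stage $t$ of one round
>
> **Input:** The vector $x_t$, and the loads and counters from stage $t-1$.
> **Output:** A set of bought disks and a residual vector $x'_t$.
>
> 1. Sample each $E\in\mathcal D$ with probability $\min\{1,\beta x_t(E)\}$. Buy $\gamma E$ for every sampled $E$.
> 2. For each piece $B$ in turn, call Insert$(B,w(B)x_t(B))$. For each flush $(A,q,Z)$ that is output, toss a coin with success probability $q$. On success, buy $\Gamma D(A)$ and call the pieces in $Z$ *flushed* in stage $t$.
> 3. Call $B$ *cleared* in stage $t$ if it is flushed or is dominated by a sampled disk in this stage. For each piece $B$:
>    - If $B$ is cleared, set $X_t(B)=H_t(B)=y_t(B)=0$.
>    - Otherwise, set $X_t(B)=X_{t-1}(B)+x_t(B)$, $H_t(B)=H_{t-1}(B)+\Delta_t(B)$, and
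> $$y_t(B)=X_t(B)\,g(H_t(B))-X_{t-1}(B)\,g(H_{t-1}(B)).$$
> 4. Output $x'_t(D)=\sum_{B:\,D(B)=D}y_t(B)$ for all $D\in\mathcal D$.

All values $y_t(B)$ are nonnegative. A piece that is cleared in stage $t$ is contained in a disk bought in stage $t$.

The loads do not depend on the coins. Let $\ell_t(B)$ be the load at the end of stage $t$. The amount inserted into $B$ in stage $\tau$ is multiplied by $1-q$ for each subsequent flush $(A,q,Z)$ with $B\in Z$. The probability that $B$ is not flushed in stages $\tau,\ldots,t$ is the product of these factors and possibly some earlier factors from stage $\tau$. Hence

$$\ell_t(B)\ \ge\ w(B)\sum_{\tau\le t}x_\tau(B)\Pr[B\text{ is not flushed in stages }\tau,\ldots,t]. \tag{2}$$

**Lemma 4.** *For every outcome of the coins, if $x$ covers $(u,I)$, then Algorithm 2 serves $(u,I)$ or $x'$ covers $(u,I)$.*

*Proof.* Let $I=[t_1,t_2]$, and suppose that $(u,I)$ is not served. List the disks of $\mathcal D$ that contain $u$ as $D_1\succ D_2\succ\cdots$. Put $b_i=\sum_{t\in I}x_t(D_i)$, and choose a piece $B_i$ of $D_i$ that contains $u$.

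The piece $B_i$ is not cleared during $I$, and it is dominated by $D_1,\ldots,D_i$. Therefore

$$X_{t_2}(B_i)-X_{t_1-1}(B_i)=b_i,\qquad H_{t_2}(B_i)\ge H_{t_1-1}(B_i)+b_1+\cdots+b_i.$$

The sum of $y_t(B_i)$ over $I$ telescopes, and monotonicity of $g$ gives

$$\sum_{t\in I}y_t(B_i)\ \ge\ b_i\,g(H_{t_2}(B_i))\ \ge\ b_i\,g(b_1+\cdots+b_i).$$

Since $\sum_ib_i\ge1$, we conclude that

$$\sum_{t\in I}\sum_i x'_t(D_i)\ \ge\ \sum_i b_i\,g(b_1+\cdots+b_i)\ \ge\ \int_0^1g(h)\,dh=1. \qquad∎$$

**Lemma 5.** *Fix a stream $x$, and let $K=\beta\gamma^\alpha+1$. In every stage $t$, Algorithm 2 buys disks of expected total weight at most $Kw(x_t)$, and $\mathbb E\,w(x'_t)\le w(x_t)/2$.*

*Proof.* Sampling buys expected weight at most $\beta\gamma^\alpha w(x_t)$. The total load inserted in stage $t$ is at most $Nw(x_t)$. By Lemma 3, flushes buy expected weight at most $\Gamma^\alpha\cdot7Nw(x_t)/F=w(x_t)$. This proves the first claim.

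For the second claim, fix a piece $B$ and omit it from the notation of $x_t$, $y_t$, $X_t$, $H_t$ and $\Delta_t$. Since $g$ is $8$-Lipschitz and vanishes on $[0,\frac12]$,

$$y_t\le x_t\,g(H_t)+8\Delta_t\,X_{t-1}\,\mathbf 1[H_t>\tfrac12]. \tag{3}$$

For $h>0$, let $\tau(h)$ be the largest $\tau\le t$ with $\Delta_\tau+\cdots+\Delta_t>h$. Let $\mathcal E_h$ be the event that no disk dominating $B$ is sampled in stages $\tau(h),\ldots,t$. If $\tau(h)$ does not exist, let $\mathcal E_h$ be empty.

The counter $H_t$ sums the values $\Delta_\tau$ since $B$ was last cleared, so $H_t>h$ implies $\mathcal E_h$. The sampling coins are independent, so $\Pr[\mathcal E_h]\le e^{-\beta h}$. As $\beta\ge1$,

$$\mathbb E\,g(H_t)=8\int_{1/2}^\infty\Pr[H_t>h]\,dh\le8e^{-\beta/2}. \tag{4}$$

Next, $X_{t-1}$ is at most

$$Y=\sum_{\tau\le t-1}x_\tau\,\mathbf 1[B\text{ is not flushed in stages }\tau,\ldots,t-1].$$

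The variable $Y$ depends only on the flush coins, and $\mathcal E_{1/2}$ depends only on the sampling coins. They are therefore independent, and (2) gives

$$\mathbb E\big[X_{t-1}\mathbf 1[H_t>\tfrac12]\big]\le\Pr[\mathcal E_{1/2}]\,\mathbb EY\le e^{-\beta/2}\,\ell_{t-1}(B)/w(B). \tag{5}$$

Substitute (4) and (5) into (3), multiply by $w(B)$, and sum over all pieces. This yields

$$\mathbb E\,w(x'_t)\le8e^{-\beta/2}\Big(Nw(x_t)+\sum_{E\in\mathcal D}x_t(E)\sum_{B:\,E\text{ dominates }B}\ell_{t-1}(B)\Big).$$

If $E$ dominates $B$, then some piece $A$ of $E$ shares a user with $B$, and $r(B)\le r(A)$. By (1), $\psi_A(B)=1$. The loads at the end of stage $t-1$ are balanced, so the inner sum is at most

$$\sum_{A:\,D(A)=E}\Lambda(A)\le NFw(E).$$

Finally, $1+F\le8N\Gamma^\alpha$, and the choice of $\beta$ gives

$$\mathbb E\,w(x'_t)\le8e^{-\beta/2}N(1+F)\,w(x_t)\le w(x_t)/2. \qquad∎$$

**Theorem 1.** *Let $\kappa=2\beta\gamma^\alpha+3$. There is a randomized online algorithm with the following guarantees for every stream chosen independently of its coins.*

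1. *It always serves every pair $(u,I)$ that the stream covers.*
2. *In every stage $t$, the expected total weight of the disks it buys is at most $\kappa\,w(x_t)$.*

*One can take $\kappa\le33\alpha3^\alpha$ in every metric space, and $\kappa\le167+22d\ln(8\alpha)$ in $\mathbb R^d$ or in doubling dimension $d$.*

*Proof.* Let $L=\lceil\log_2M\rceil$ and $x^{(0)}=x$. Run $L$ rounds with independent coins, where round $\nu$ receives $x^{(\nu-1)}$ and outputs $x^{(\nu)}$. In each stage, the rounds are executed in order.

We finish with a threshold rule, similar to the low-frequency rounding in [12]. Choose $\theta$ uniformly in $[0,1)$. Buy $D$ in stage $t$ whenever

$$\Big\lfloor\theta+M\sum_{\tau\le t}x^{(L)}_\tau(D)\Big\rfloor>\Big\lfloor\theta+M\sum_{\tau<t}x^{(L)}_\tau(D)\Big\rfloor.$$

Suppose that $x$ covers $(u,I)$ and that no round serves it. By Lemma 4, $x^{(L)}$ covers $(u,I)$. Some disk containing $u$ then receives mass at least $1/M$ during $I$, and the threshold rule buys it during $I$. This proves the first guarantee.

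Conditional on the coins of earlier rounds, the input of a round is a fixed stream, so Lemma 5 applies. It gives $\mathbb E\,w(x^{(\nu)}_t)\le2^{-\nu}w(x_t)$. Given $x^{(L)}$, the threshold rule buys $D$ in stage $t$ with probability at most $Mx^{(L)}_t(D)$. The expected weight bought in stage $t$ is thus at most

$$\Big(K\sum_{\nu=0}^{L-1}2^{-\nu}+M2^{-L}\Big)w(x_t)\le(2K+1)w(x_t)=\kappa\,w(x_t).$$

The numerical bounds follow from Lemma 2. For $\delta=N=1$, we have $\gamma=3$ and $\beta=2\ln(128\cdot21^\alpha)\le16\alpha$. For $\delta=1/(2\alpha)$ and $N=(8\alpha)^d$, we have $\gamma^\alpha\le e$, $\Gamma^\alpha\le e^{10}$ and $\beta\le30+4d\ln(8\alpha)$. ∎

**Theorem 2.** *For the MSPC problem on an explicitly given scenario tree with any number of stages, a deterministic polynomial-time algorithm finds a feasible solution of cost at most $\kappa\cdot OPT_{LP}$. The ratio is $O(\log2\alpha)$ on the plane, $O(d\log2\alpha)$ in $\mathbb R^d$ or in doubling dimension $d$, and $O(\alpha3^\alpha)$ in every metric space.*

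*Proof.* Let $x$ be an optimal solution of (LP). Run the algorithm of Theorem 1 down the scenario tree. Each node receives a copy of the state of its parent and uses fresh coins, and all nodes use the same $\theta$.

Along each path from the root, this is a run on a fixed stream. Every request is therefore served, and the expected weight bought at node $j$ is at most $\kappa w(x_j)$. Multiplying by $p_jc_j$ and summing over $j$ bounds the expected cost by $\kappa\cdot OPT_{LP}$.

We derandomize one round at a time. Let $C_\nu=\sum_jp_jc_jw(x_j^{(\nu)})$, and let $P_\nu$ be the cost of the disks bought in round $\nu$ over the whole tree. Define $\kappa_L=M$ and $\kappa_{\nu-1}=K+\kappa_\nu/2$, so that $\kappa_0\le2K+1=\kappa$. Once $x^{(\nu-1)}$ is fixed, Lemma 5 gives

$$\mathbb E[P_\nu+\kappa_\nu C_\nu]\le\kappa_{\nu-1}C_{\nu-1}. \tag{6}$$

Round $\nu$ has polynomially many independent coins, and $x^{(\nu-1)}$ determines their biases. We count a disk once for each coin that buys it, so that $P_\nu$ is linear in the coins.

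The value $y_j(B)$ is determined by the last node on the path to $j$ at which $B$ is cleared, or by the absence of such a node. The events that $B$ is cleared at different nodes are independent, and their probabilities are explicit. This remains true after some coins are fixed. Hence the conditional expectations of the quantity in (6) can be computed in polynomial time. Fixing the coins one by one gives an outcome with $P_\nu+\kappa_\nu C_\nu\le\kappa_{\nu-1}C_{\nu-1}$.

The outcome of the threshold rule changes at no more than $kM$ values of $\theta$. Trying all the resulting intervals finds an outcome of cost at most $MC_L=\kappa_LC_L$. The total cost is at most $\sum_\nu P_\nu+\kappa_LC_L\le\kappa_0C_0\le\kappa\cdot OPT_{LP}$. The solution is feasible because Lemma 4 holds for every outcome. ∎

**Corollary 1.** *On an explicitly given scenario tree, the following variants have polynomial-time approximation algorithms.*

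1. *The augmentation model, with all windows starting at the root, has ratio $e\kappa$.*
2. *Suppose that node $j$ may leave a set $Q\subseteq R_j$ unserved at penalty $\pi_j(Q)$. Assume that $\pi_j$ is nondecreasing and submodular, is given by a value oracle, and has $\pi_j(\emptyset)=0$. This variant has ratio $2\kappa$.*

*Proof.* The first claim follows from Lemma 1 and Theorem 2.

For the second, add a variable $z_j(\rho)\in[0,1]$ to the left side of the constraint of each request $\rho\in R_j$. Add $\sum_jp_j\hat\pi_j(z_j)$ to the objective, where

$$\hat\pi_j(z)=\int_0^1\pi_j(\{\rho:z(\rho)\ge\xi\})\,d\xi$$

is the Lovász extension. This convex relaxation is solvable by the ellipsoid method [15]. Rejecting the requests with $z_j(\rho)>1/2$ costs at most $2\hat\pi_j(z_j)$ at node $j$. The vector $2x$ satisfies the constraints of (LP) for all other requests, so Theorem 2 applies to them. ∎

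## 4 Lower Bounds for the Linear Relaxation

In general metric spaces, the bound $O(\alpha3^\alpha)$ is within a factor $O(\alpha)$ of the best possible bound against (LP). A standard set cover example with one stage shows this.

Let $b=\lceil3^\alpha\rceil$ and $m>b$. Create a user for each $b$-subset of the $m$ sensors, at distance $3$ from the sensors in that subset and at distance $1$ from the others. All remaining distances are $2$. Putting $1/(m-b)$ on each disk of radius $1$ is feasible for (LP). An integral solution needs a disk of radius $3$ or more than $b$ disks of radius $1$. The gap is thus at least $3^\alpha(m-b)/m$, which tends to $3^\alpha$.

We next show that Theorem 2 depends on the sensors sharing one coefficient in each scenario. The construction adapts the dyadic construction of Pach and Tardos for $\varepsilon$-nets [16], with time as one of the two coordinates.

**Theorem 3.** *Suppose that $c_j$ is replaced by a coefficient $c_{j,s}$ that may also depend on the sensor. For every $\alpha\ge1$ and $T\ge2$, the integrality gap of (LP) is then at least $(T-1)/32$. This holds on a line, with $2^{T-1}$ users and all windows starting at the root.*

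*Proof.* Let $h=T-1$, and let $b$ be large. The users are the points $\sum_{i<h}\epsilon_ib^i$ with $\epsilon_i\in\{0,1\}$. We regard them as the leaves of a complete binary tree, in which a vertex of height $i$ fixes the digits $\epsilon_i,\ldots,\epsilon_{h-1}$.

For each vertex $v$ of height $i<h$, place a sensor $s_v$ at distance $b^{i-1/2}$ to the left of the leftmost leaf of $v$. The distances from $s_v$ to the leaves of $v$ lie in $[b^{i-1/2},\,b^{i-1/2}+2b^{i-1}]$. Its distances to all other users are at least $b^i/2-b^{i-1/2}$. To *buy $v$* means to buy the smallest disk at $s_v$ that contains the leaves of $v$.

Nothing is revealed in stage $1$. In stage $i+2$, for $0\le i<h$, each vertex of height $i+1$ independently declares a uniformly random child *active*. In that stage, the coefficients are chosen so that buying any one of these $2^{h-i-1}$ active vertices costs $2^{-(h-i-1)}$. All other coefficients are very large. In the last stage, a user is requested if its path to the top of the binary tree contains at least $h/4$ active vertices.

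Putting $4/h$ on each active vertex in its own stage is feasible for (LP), and it costs $4$.

The scenario tree is finite and does not depend on $b$. We may therefore take $b$, and then the very large coefficients, so large that two properties hold.

- A solution of cost below $h$ uses only sensors $s_v$ with $v$ active, uses them only in the stage of $v$, and covers only leaves of $v$ with them.
- A disk at $s_v$ that covers any user costs at least half as much as buying $v$.

At the loss of a factor $2$, it suffices to consider solutions that only buy active vertices in their own stages.

For a vertex $v$, consider the paths from $v$ to a leaf on which no vertex strictly below $v$ is bought. Such a path exists, since one can always follow the inactive child. Let $a(v)$ be the largest number of active vertices strictly below $v$ on such a path. Thus $a(v)=0$ for a leaf. If $v$ has active child $v'$ and inactive child $v''$, then

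$$a(v)\ge a(v'')+\mathbf 1[a(v')\ge a(v'')]-\mathbf 1[v'\text{ is bought}].$$

The values of $a$ at the two children are determined before the active child is chosen. Conditional on these values, the first term has expectation equal to their average, and the second has expectation at least $1/2$.

Let $a_i$ be the average of $\mathbb E\,a(v)$ over the vertices of height $i$. Let $Q_i$ be the expected cost in stage $i+2$, which equals the expected fraction of the active vertices of height $i$ that are bought. Averaging the inequality above gives $a_{i+1}\ge a_i+\frac12-Q_i$. Hence $a_h\ge h/2-\sum_iQ_i$.

Feasibility forces $a(v)<h/4$ at the top vertex in every scenario, so $\sum_iQ_i\ge h/4$. Restoring the factor $2$, every feasible solution costs at least $h/8$. The gap is therefore at least $h/32$. ∎

Consequently, the second guarantee of Theorem 1 cannot hold for each sensor separately. A rounding that kept the expected power of every sensor in every stage within a factor $C$ of its fractional power would work for arbitrary coefficients $c_{j,s}$. By Theorem 3, it would need $C=\Omega(T)$, even if it were allowed to enlarge disks.

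## 5 Conclusions

For every fixed $\alpha$, multi-stage stochastic power cover on an explicit scenario tree has a constant-factor approximation in every metric space, regardless of the number of stages. On the plane the ratio is $O(\log2\alpha)$. With coefficients that depend on both the scenario and the sensor, the gap of the same relaxation grows linearly with the number of stages.

The rounding of Theorem 1 sees only the realized path. It therefore applies to any fractional policy, including one computed by sampling from exponentially many scenarios as in [11]. We have not addressed how to compute such a policy when the tree is implicit.

For a constant number of stages, the planar ratio $O(T)$ obtained from [6, 11] does not depend on $\alpha$. We leave open whether one absolute constant works on the plane for all $\alpha$ and $T$, and whether an approximation scheme exists for fixed $\alpha$ and unbounded $T$.

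## References

1. Cao, M.: An approximation algorithm for stochastic power cover problem. In: NCTCS 2023. CCIS, vol. 1944, pp. 96–106. Springer (2024)
2. Alt, H., Arkin, E.M., Brönnimann, H., et al.: Minimum-cost coverage of point sets by disks. In: SoCG 2006, pp. 449–458 (2006)
3. Charikar, M., Panigrahy, R.: Clustering to minimize the sum of cluster diameters. J. Comput. Syst. Sci. **68**(2), 417–441 (2004)
4. Bilò, V., Caragiannis, I., Kaklamanis, C., Kanellopoulos, P.: Geometric clustering to minimize the sum of cluster sizes. In: ESA 2005. LNCS, vol. 3669, pp. 460–471. Springer (2005)
5. Varadarajan, K.: Weighted geometric set cover via quasi-uniform sampling. In: STOC 2010, pp. 641–648 (2010)
6. Chan, T.M., Grant, E., Könemann, J., Sharpe, M.: Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In: SODA 2012, pp. 1576–1585 (2012)
7. Dai, H., Deng, B., Li, W., Liu, X.: A note on the minimum power partial cover problem on the plane. J. Comb. Optim. **44**(2), 970–978 (2022)
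8. Liu, X., Li, W., Dai, H.: Approximation algorithms for the minimum power cover problem with submodular/linear penalties. Theoret. Comput. Sci. **923**, 256–270 (2022)
9. Ravi, R., Sinha, A.: Hedging uncertainty: approximation algorithms for stochastic optimization problems. Math. Program. **108**(1), 97–114 (2006)
10. Shmoys, D.B., Swamy, C.: An approximation scheme for stochastic linear programming and its application to stochastic integer programs. J. ACM **53**(6), 978–1012 (2006)
11. Swamy, C., Shmoys, D.B.: Sampling-based approximation algorithms for multistage stochastic optimization. SIAM J. Comput. **41**(4), 975–1004 (2012)
12. Byrka, J., Srinivasan, A.: Approximation algorithms for stochastic and risk-averse optimization. SIAM J. Discrete Math. **32**(1), 44–63 (2018)
13. Bhore, S., Gupta, A., Kumar, A.: Improved online hitting set algorithms for structured and geometric set systems. arXiv:2603.14293 (2026)
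14. Coester, C., Tudose, A., Turoczy, A.: Learning-augmented online minimization with dual predictions. arXiv:2606.05380 (2026)
15. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
16. Pach, J., Tardos, G.: Tight lower bounds for the size of epsilon-nets. J. Amer. Math. Soc. **26**(3), 645–658 (2013)
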